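# Capacity of the Linear Proximal Multicategory Support Vector Machine on Random Gaussian Categories

Claude

*Autonomous unpublished manuscript*

***Abstract*— The simplex-based proximal multicategory support vector machine (SPMSVM) of Fu, Chen and Ye uses a quadratic loss with a weight $\gamma$ and is trained by solving one linear system. We determine how many categories its linear version can separate, and whether another label-symmetric quadratic loss could do better. In our model, $k$ equally likely categories have independent standard Gaussian centres in $\mathbb R^d$ and isotropic Gaussian noise, $d\to\infty$, and $k$ is at least exponential in $d$. A Fisher consistent SPMSVM with fixed $\gamma<1$ fails beyond $e^{d/2+o(d)}$ categories, however small the noise. At every fixed positive noise level, however, a suitable $1-\gamma$ of order $d/k$ attains the Shannon limit, even with one observation per category. Without noise there is a ceiling. If $\sqrt d\,k^{-1/d}\to a$, the best accuracy over all nondegenerate ridge fits with convex, label-symmetric, Fisher consistent quadratic losses tends to $\operatorname{erf}(a)$, and an SPMSVM attains it. Thus these fits stop at about $d^{d/2}$ categories, whereas the hinge loss has no ceiling. For a sum of a fixed number $r\ge2$ of such fits, the noiseless ceiling is $k^{1/d}\asymp d^{r-1}$.**

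***Index Terms*— Channel capacity, lower bounds, masking, mismatched decoding, multicategory classification, quadratic loss.**

## I. Introduction

Quadratic losses are attractive in multicategory classification because they reduce training to linear algebra. Fu, Chen and Ye [1] unified several such methods [2]–[5] in the SPMSVM, whose loss puts weight $\gamma$ on the true category and $1-\gamma$ on the others. They proved Fisher consistency, comparison inequalities and consistency with universal kernels, and they proposed the linear SPMSVM for large problems.

Their bounds on the misclassification risk refer to the minimizer of the loss over all functions. That minimizer is usually nonlinear even when the Bayes rule is linear. The theory therefore leaves open how accurate the linear SPMSVM is, how $\gamma$ should be chosen, and whether a better quadratic loss exists.

Qualitative obstacles are known. Least squares can mask categories [6, Sec. 4.2], and Fisher consistency does not imply consistency within a linear class [7]. Empirically, the square loss benefits from extra weight on the true category when there are many categories [8], [9]. Exact error formulas for Gaussian mixtures are available when the number of categories is fixed [10], [11]. Growing numbers of categories have been studied for nearest-centroid rules [12], for unsupervised estimation of the centres [13], and for linear memories with random output codes [14]. To our knowledge, no sharp threshold on the number of categories was known for weighted quadratic losses.

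The aim of this study is to find these thresholds for linear classifiers and random Gaussian centres. At a fixed noise level, we show that the SPMSVM behaves like a nearest-neighbour decoder that assumes a wrong signal amplitude. The mismatch is governed by one scalar. Tuning over a fixed grid cannot change that scalar asymptotically, but the right scaling of $\gamma$ or of the penalty removes the mismatch. The SPMSVM then has the best exponential rate of any learning method.

Our main lower bound concerns noiseless data, which are linearly separable for every $k$. We find the exact limiting accuracy of the best label-symmetric quadratic fit, even when the loss and the ridge penalty are chosen after seeing the data. This accuracy falls from one to zero when $k^{1/d}$ is of order $\sqrt d$. Adding several fits raises the ceiling, and we determine by how much.

The rate function in the noisy case is the classical generalized mutual information of mismatched decoding [15], [16]. The Shannon limit with noisy training data is the Gaussian form of the identification capacity of [17]. The threshold $e^{d/2}$ for inner-product retrieval of Gaussian patterns appears in [18], and our construction for several fits uses a Padé identity of Kenney and Laub [19]. Our contributions are the reduction of the trained SPMSVM to these decoders and the ceilings for quadratic losses.

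Section II introduces the losses and the model. Section III treats a fixed noise level, Section IV gives the ceilings, and Section V concludes. The proofs are in the Appendix.

## II. Linear Classification With Quadratic Losses

We write $\|\cdot\|$ for the Euclidean or operator norm, $\tilde x=(1,x^\top)^\top$, and $e_0=(1,0,\ldots,0)^\top\in\mathbb R^{d+1}$. Logarithms are natural, and "whp" means with probability tending to one.

### A. Label-Symmetric Quadratic Losses

By [1, Prop. 1], a simplex-based classifier is equivalent to a score vector $g\in\mathbb R^k$ with $\sum_jg_j=0$. It predicts $\operatorname{argmax}_jg_j$. The SPMSVM loss is

$$\gamma(\alpha-g_y)^2+(1-\gamma)\sum_{j\ne y}(1+g_j)^2,\qquad\gamma\in[0,1].$$

Up to an additive constant, this is

$$L(g,y)=p\|g\|^2+\eta g_y^2-2bg_y,\tag{1}$$

with $p=1-\gamma$, $\eta=2\gamma-1$ and $b=\gamma\alpha+1-\gamma$. The next proposition shows that (1) covers every label-symmetric alternative.

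**Proposition 1:** Let $k\ge3$, and let each $L(\cdot,y)$ be a convex polynomial of degree at most two on $\{g:\sum_jg_j=0\}$. Suppose that $L$ is invariant under simultaneous permutations of labels and scores. Then, up to an additive constant, $L$ has the form (1) with

$$p\ge0,\qquad \eta\ge-kp/(k-1).\tag{2}$$

If $L$ is Fisher consistent, then $b>0$.

Given $n$ observations, the linear fit $g_j(x)=\beta_j^\top\tilde x$ solves

$$\min_{\sum_j\beta_j=0}\ \frac1n\sum_{i=1}^nL(g(x_i),y_i)+\lambda\,\frac{k-1}{k}\sum_{j=1}^k\|\beta_j\|^2.\tag{3}$$

For the SPMSVM loss, this is exactly [1, Eq. (32)].

A *tuning* is a quadruple $\tau=(p,\eta,b,\lambda)$ satisfying (2), $b>0$, $\lambda\ge0$ and $p+\lambda>0$. Its fit is denoted by $g^\tau$. The last condition is what we mean by *nondegenerate*. Among SPMSVMs it excludes only $(\gamma,\lambda)=(1,0)$, for which (3) has no unique solution on noiseless data.

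### B. Random Gaussian Categories

**Assumption 1:** The centres $\mu_1,\ldots,\mu_k$ are i.i.d. $\mathcal N(0,I_d)$. Given the centres, $Y$ is uniform on $\{1,\ldots,k\}$, and $X\mid Y=j$ is $\mathcal N(\mu_j,\sigma^2I_d)$ for a fixed $\sigma\ge0$. The training set has $m$ independent observations $x_{j1},\ldots,x_{jm}$ from each category. As $d\to\infty$, we have $\liminf(\log k)/d>0$, and $m\ge1$ is either constant or tends to infinity.

The accuracy $\operatorname{Acc}(g)$ is the probability of classifying a new observation correctly, given the centres and the fitted classifier. Ties may be broken arbitrarily. Define

$$v=\lim\Big(1+\frac{\sigma^2}m\Big),\qquad\rho=\frac1{\sqrt{v(1+\sigma^2)}}.$$

Thus $\rho$ is the limiting coordinatewise correlation between a new observation and the sample mean of its category. A tuning will matter only through the scalar

$$\epsilon=\frac\eta h,\qquad\text{where}\quad h=kp(1+\sigma^2)+(k-1)\lambda.\tag{4}$$

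By (2), $\epsilon\ge-1/(k-1)$.

## III. Capacity at a Fixed Noise Level

For $\theta\in[0,2)$, let

$$\Lambda(s)=\frac{s\theta\rho}2-\frac12\log(1+s\theta\rho)+\frac{s^2}{2(1+s\theta\rho)},\qquad R_\theta=\sup_{s\ge0}\{s\rho-\Lambda(s)\}.$$

The following theorem identifies $R_\theta$ as a sharp threshold.

**Theorem 1:** Suppose that Assumption 1 holds and $(\log k)/d\to R<\infty$. Let the tuning, which may depend on the data, satisfy $vd\epsilon\to\kappa$ in probability for a constant $\kappa\in[0,\infty)$. Put $\theta=2\kappa/(1+\kappa)$. Then, in probability,

$$\operatorname{Acc}(g^\tau)\to\begin{cases}1,&R<R_\theta,\\0,&R>R_\theta.\end{cases}$$

To interpret the theorem, we use two standard facts from coding theory. Their short proofs are included for completeness.

**Proposition 2:** Under Assumption 1 with $\sigma>0$, let $R_{\rm Sh}=-\frac12\log(1-\rho^2)$. If $(\log k)/d\to R>R_{\rm Sh}$, every classifier built from the training set has accuracy tending to zero in probability. Moreover, $R_\theta\le R_{\rm Sh}$, with equality if and only if $\theta=1$.

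Suppose first that $\gamma$ is bounded away from one, or that $\lambda$ is bounded away from zero. The SPMSVM then has $\epsilon=O(1/k)$, so its threshold is

$$R_0=\rho^2/2\le1/2.$$

This covers ordinary least squares with any penalty. It also covers selection among the Fisher consistent members of any fixed grid with $\lambda>0$, such as the grid in [1, Sec. VI].

In contrast, either of the choices

$$(\gamma,\lambda)=\Big(1-\frac{vd}{(1+\sigma^2)k},\ 0\Big)\qquad\text{or}\qquad(\gamma,\lambda)=\Big(1,\ \frac{vd}k\Big),$$

with $\alpha=1$, gives $\kappa=1$ and attains $R_{\rm Sh}$. For example, if $\sigma^2=0.01$ and $m\to\infty$, the number of separable categories rises from about $e^{0.495d}$ to about $e^{2.31d}$. Theorem 1 does not treat $d\epsilon\to\infty$, but by Proposition 2 that regime cannot give a higher rate when $\sigma>0$.

The proofs also apply to (1) without the sum-to-zero constraint, since the Lagrange multiplier is then zero. This includes the rescaled square loss $W(g_y-T)^2+\sum_{j\ne y}g_j^2$ of [8], [9], with $W,T>0$. Without a penalty, weights $W=o(k/d)$ leave the threshold at $\rho^2/2$, while $W\sim(1+\sigma^2)k/(vd)$ attains the Shannon limit.

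## IV. A Ceiling for Quadratic Losses

We now take $\sigma=0$. The empirical and population problems coincide, so no failure can be attributed to a lack of data.

The scores $t(\mu_j^\top x-\|\mu_j\|^2/2)$ separate all categories with margin at least one when $t$ is large. Hence the linear Crammer–Singer machine [20] has objective value below $1/k$ when its penalty is small enough. One misclassified category would cost at least $1/k$, so its accuracy is one for every $k$.

### A. A Single Fit

At $\sigma=0$ we have $R_1=\infty$, so a tuned SPMSVM handles every exponential rate. The next theorem shows where it stops. Recall that $\operatorname{erf}(a)=\pi^{-1/2}\int_{-a}^ae^{-t^2}dt$.

**Theorem 2:** Suppose that Assumption 1 holds with $\sigma=0$, and that $\sqrt d\,k^{-1/d}\to a\in[0,\infty]$. Then

$$\sup_\tau\operatorname{Acc}(g^\tau)\to\operatorname{erf}(a)\qquad\text{in probability}.$$

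The SPMSVM with $(\gamma,\alpha,\lambda)=(1,1,d/(k-1))$ attains the same limit.

The supremum is taken after the centres are drawn. Thus neither a better tuning procedure nor another loss covered by Proposition 1 improves the limit. When $a=0$, all nondegenerate fits have error tending to one, although the Bayes rule is linear and has zero error.

The proof shows that the score of category $j$ is essentially

$$\frac{\tilde x^\top\tilde\mu_j}{1+\epsilon\|\tilde\mu_j\|^2}.$$

A denominator proportional to $\|\tilde\mu_j\|$ would give a perfect classifier. The quadratic denominator is tangent to it at only one radius, while the norms of the centres fluctuate by a constant. Errors begin when the distance between neighbouring centres, about $\sqrt d\,k^{-1/d}$, falls to the size of these fluctuations.

### B. Sums of Several Fits

One may hope to avoid the ceiling by adding the scores of several fits. Since $g^\tau$ is proportional to $b$, such sums include all averages with positive weights. Put $E_1=1/2$, and $E_r=r-1$ for $r\ge2$.

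**Theorem 3:** Suppose that Assumption 1 holds with $\sigma=0$, and fix $r\ge1$.

1. If $k^{1/d}/d^{E_r}\to\infty$, then $\sup_{\tau_1,\ldots,\tau_r}\operatorname{Acc}(g^{\tau_1}+\cdots+g^{\tau_r})\to0$ in probability.
2. If $k^{1/d}/d^{E_r}\to0$, then a sum of $r$ SPMSVM fits has accuracy tending to one in probability. One may take $\gamma=1$, penalties
$$\lambda_l=\frac d{k-1}\cot^2\frac{(2l-1)\pi}{4r},\qquad l=1,\ldots,r,$$
and scales $\alpha_l>0$ computed from the data.

For $r\ge2$, each further linear system therefore multiplies the number of separable categories by about $d^d$. No fixed number of fits removes the ceiling.

### C. Comparison With Existing Methods

Table I collects the noiseless thresholds. Its first row agrees with the inner-product threshold in [18], and the next two rows are new.

**TABLE I. Noiseless thresholds for linear classifiers under Assumption 1**

| Method | Critical size of $k^{1/d}$ | Result |
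|---|---|---|
| SPMSVM with fixed $\gamma<1$, including the losses of [2], [3] | $\sqrt e$ | Theorem 1 |
| Best nondegenerate symmetric quadratic fit | order $\sqrt d$ | Theorem 2 |
| Best sum of $r\ge2$ such fits | order $d^{r-1}$ | Theorem 3 |
| Hinge loss [20] with a small enough penalty | none | linear separability |

## V. Conclusion

For random isotropic Gaussian categories, we have found how far the linear SPMSVM can be improved. At a fixed positive noise level, rescaling its parameters gives an exponential gain in the number of categories and reaches the Shannon limit. Without noise, it is asymptotically optimal among nondegenerate symmetric quadratic fits, and this whole class stops at about $d^{d/2}$ categories.

The results are asymptotic. They do not cover nonlinear kernels, anisotropic centres, or combinations of fits with negative weights, which remain natural directions for further work.

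## Appendix: Technical Proofs

The letters $c,C$ denote positive constants that do not depend on $d$ and may change from line to line.

Let $u_j$ and $S_j$ be the sample mean and the sample covariance, with divisor $m$, of category $j$. Put

$$M_j=\frac1m\sum_i\tilde x_{ji}\tilde x_{ji}^\top,\qquad M=\frac1k\sum_jM_j,\qquad K=\frac{kpM+(k-1)\lambda I}h.$$

Multiplied by $k$, the objective in (3) is $\sum_j\{h\beta_j^\top(K+\epsilon M_j)\beta_j-2b\tilde u_j^\top\beta_j\}$. Whenever all $K+\epsilon M_j$ are positive definite, the unique solution is therefore

$$\beta_j=\frac bhG_j(\tilde u_j-\nu),\qquad G_j=(K+\epsilon M_j)^{-1},\qquad\nu=\Big(\sum_jG_j\Big)^{-1}\sum_jG_j\tilde u_j.\tag{5}$$

The $M_j$ are i.i.d. with mean $\Sigma=\operatorname{diag}(1,(1+\sigma^2)I_d)$. Jensen's inequality gives $\mathbb E\|M_j\|_F^2\le Cd^2$ and $\mathbb Ee^{c\operatorname{tr}M_j}\le e^{Cd}$. Since $d=O(\log k)$, Chebyshev's inequality and a union bound show that whp

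$$\|M-\Sigma\|\le k^{-1/3},\qquad\max_j\operatorname{tr}M_j\le C\log k.\tag{6}$$

*Proof of Proposition 1:* Extend $L(\cdot,y)$ to $\mathbb R^k$ by orthogonal projection. It has degree at most two and is symmetric in $(g_j)_{j\ne y}$, so it is a polynomial in $g_y$, $\sum_{j\ne y}g_j$ and $\sum_{j\ne y}g_j^2$. On the hyperplane, the last two equal $-g_y$ and $\|g\|^2-g_y^2$. This gives (1), with coefficients independent of $y$ by symmetry. Convexity along $e_i-e_j$, for distinct $i,j\ne y$, and along $e_y-\mathbf1/k$ gives (2).

Take category probabilities $P_1>P_2=\cdots=P_k>0$. If the conditional risk has a minimizer, averaging over permutations gives one of the form $s(e_1-\mathbf1/k)$. Along this line the risk is $As^2-2bs(P_1-1/k)$ for some $A\ge0$. If $b\le0$, replacing $s$ by $-|s|$ gives a minimizer that does not single out category 1. □

**Lemma 1:** Under the conditions of Theorem 1, let $v_m=1+\sigma^2/m$ and $\epsilon_0=\kappa/(v_md)$. Then

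$$\max_j\Big|\frac hbg_j^\tau(X)-X^\top\{I+\epsilon_0(S_j+u_ju_j^\top)\}^{-1}u_j\Big|=o_P(d).$$

*Proof of Lemma 1:* Whp, $|\epsilon|\le C/d$, and $\|\tilde X\|^2$, $\|\tilde u_j\|^2$ and $\|M_j\|$ are at most $Cd$ for all $j$. By (6), $K$ is within $k^{-1/3}$ of $\operatorname{diag}(k_0,I_d)$ for some $k_0\in[(1+\sigma^2)^{-1},1]$. As $\epsilon\ge-1/(k-1)$, it follows that $cI\preceq G_j\preceq CI$ for all $j$.

Put $z_j=G_j\tilde u_j$, so that $Kz_j=\tilde u_j-\epsilon M_jz_j$. For a unit vector $e$, the Cauchy–Schwarz inequality gives

$$\Big|\frac\epsilon k\sum_je^\top M_jz_j\Big|\le|\epsilon|\,(e^\top Me)^{1/2}\Big(\frac1k\sum_jz_j^\top M_jz_j\Big)^{1/2}\le C.$$

Also, $k^{-1}\sum_j\tilde u_j=Me_0$ is bounded. Thus $\|k^{-1}\sum_jz_j\|\le C$ and $\|\nu\|\le C$, so $\tilde X^\top G_j\nu=O(\sqrt d)$.

Finally, $K+\epsilon M_j$ differs in norm from $\operatorname{diag}(k_0,\,I+\epsilon_0(S_j+u_ju_j^\top))$ by at most

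$$k^{-1/3}+|\epsilon|(1+\|u_j\|)+Cd|\epsilon-\epsilon_0|=o_P(1),$$

uniformly in $j$. Both matrices have bounded inverses, so the inverses also differ by $o_P(1)$. Substitution in (5) proves the lemma. □

*Proof of Theorem 1:* Let $x=X/\sqrt{1+\sigma^2}$, $w_j=u_j/\sqrt{v_m}$ and $Q_j=(I+\epsilon_0S_j)^{-1}$. The vectors $x$ and $w_j$ are standard Gaussian. The $Q_j$ are independent of them, are rotation invariant in law, and satisfy $0\preceq I-Q_j\preceq\epsilon_0S_j$. Consequently, $\max_j\operatorname{tr}(I-Q_j)\le C_0$ whp for a constant $C_0$, and

$$\mathbb E\,z^\top(I-Q_j)z\le C\|z\|^2/d\qquad\text{for every fixed }z.\tag{7}$$

By Lemma 1 and the Sherman–Morrison formula, the scores equal

$$\Gamma_j=\frac{x^\top Q_jw_j}{d+\kappa w_j^\top Q_jw_j},$$

up to a common positive factor and a uniform error $o_P(1)$. It suffices to show that the unconditional probability of a correct prediction tends to one or to zero. By symmetry, we may take $Y=1$ when analysing the $\Gamma_j$.

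By (7) and the law of large numbers, $\Gamma_1\to\rho/(1+\kappa)$ in probability. Moreover,

$$\Gamma_j-\frac\rho{1+\kappa}=\frac{T_j-\rho d}{d+\kappa w_j^\top Q_jw_j},\qquad T_j=x^\top Q_jw_j-\frac{\theta\rho}2(w_j^\top Q_jw_j-d).$$

Whp all the denominators lie in $[d,Cd]$. We therefore need only separate $\max_{j\ge2}T_j/d$ from $\rho$ by a constant. Condition on $x$ with $\big|\|x\|^2-d\big|\le d^{2/3}$, an event that holds whp. The variables $T_2,\ldots,T_k$ are then i.i.d. Write $\omega=s\theta\rho$.

(i) Case $R<R_\theta$. Choose $s,\delta>0$ with $s(\rho-\delta)-\Lambda(s)>R$. Gaussian integration gives

$$\mathbb E(e^{sT_j}\mid x,Q_j)=e^{\omega d/2}\det(I+\omega Q_j)^{-1/2}\exp\Big\{\frac{s^2}2x^\top Q_j^2(I+\omega Q_j)^{-1}x\Big\}.$$

For $t\in[0,1]$, we have $1+\omega t\ge(1+\omega)^t$ and $t^2/(1+\omega t)\le1/(1+\omega)$. When $\operatorname{tr}(I-Q_j)\le C_0$, the expectation is thus at most $e^{d\Lambda(s)+o(d)}$. Markov's inequality and a union bound give $\max_{j\ge2}T_j\le(\rho-\delta)d$ whp.

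(ii) Case $R>R_\theta$. Here $(\rho,\theta)\ne(1,1)$, because that pair gives $R_\theta=\infty$. Hence $s\rho-\Lambda(s)\to-\infty$ as $s\to\infty$. This is clear for $\theta=0$, and otherwise the limiting slope is $\rho-\frac12\{\theta\rho+1/(\theta\rho)\}<0$.

The function $\Lambda$ is the cumulant generating function of $Z-\frac{\theta\rho}2(Z^2-1)$ for $Z\sim\mathcal N(0,1)$. It is strictly convex with $\Lambda'(0)=0$, so the supremum $R_\theta$ is attained at some $s_0>0$ with $\Lambda'(s_0)=\rho$. Choose $s>s_0$ such that $J=s\Lambda'(s)-\Lambda(s)<R$, and write $\Lambda'(s)=\rho+2\delta$.

Change the law of $w_j$ to $\mathcal N(sx/(1+\omega),I/(1+\omega))$, leaving that of $Q_j$ unchanged. Under the new law, the law of large numbers and (7) give $T_j/d\to\Lambda'(s)$, and the log-likelihood ratio is $dJ+o_P(d)$. Under the original law, therefore,

$$\Pr\{T_j\ge(\rho+\delta)d\mid x\}\ge e^{-dJ-o(d)}.$$

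Since $R>J$, at least one of these $k-1$ independent events occurs whp. □

*Proof of Proposition 2:* Let $\rho_m=\{v_m(1+\sigma^2)\}^{-1/2}$. Given the training set and $Y=j$, the vector $x$ has the density $f_j$ of $\mathcal N(\rho_mw_j,(1-\rho_m^2)I)$. If $f_0$ is the standard Gaussian density, then $d^{-1}\log\{f_Y(x)/f_0(x)\}\to R_{\rm Sh}$ in probability. For $R_{\rm Sh}<R'<R$, the disjointness of the decision regions gives

$$\Pr(\hat Y=Y)\le\Pr\{f_Y(x)>e^{R'd}f_0(x)\}+e^{R'd}/k\to0.$$

For the second claim, direct calculation gives

$$s\rho-\Lambda(s)=R_{\rm Sh}-\operatorname{KL}\Big(\mathcal N(\rho,1-\rho^2)\,\Big\|\,\mathcal N\Big(\frac s{1+\omega},\frac1{1+\omega}\Big)\Big).$$

The supremum over $s$ is attained, as shown above. The divergence vanishes exactly when $s=\rho/(1-\rho^2)$ and $\theta=1$. □

From now on, Assumption 1 holds with $\sigma=0$. Write $q_j=\|\tilde\mu_j\|^2$ and $\epsilon_+=\max(\epsilon,0)$. The next lemma is much more precise than Lemma 1 and is uniform over all tunings.

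**Lemma 2:** Whp, for every tuning $\tau$ there is a function $g_0$ such that, for all $i,j$,

$$g_j^\tau(\mu_i)=g_0(\mu_i)+A\,\frac{\tilde\mu_i^\top\tilde\mu_j+e_{ij}}{1+\epsilon_+q_j},\qquad|e_{ij}|\le k^{-1/4}.$$

Here $A=b\chi_0/h>0$ and $\chi_0=\{1-k^{-1}\sum_j\epsilon_+/(1+\epsilon_+q_j)\}^{-1}$.

*Proof of Lemma 2:* The matrix $k^{-1}\sum_j\tilde\mu_j\tilde\mu_j^\top/q_j$ has a diagonal mean of norm $o(1)$ and Frobenius fluctuations $O_P(k^{-1/2})$. So its norm is at most $1/4$ whp.

Next, let $V(t)=k^{-1}\sum_j\mu_j/(t+q_j)$ for $t\ge0$. The summands of $V'(t)$ are centred, and $\mathbb E\|V'(t)\|^2\le k^{-1}(1+t)^{-3}$. Thus

$$\mathbb E\sup_{t\ge0}\|V(t)\|\le\int_0^\infty\mathbb E\|V'(t)\|\,dt\le2k^{-1/2},$$

and $\sup_t\|V(t)\|\le k^{-1/3}$ whp. We work on these two events and (6). Let $O^*$ denote any quantity of norm at most $k^{-1/3+o(1)}$, uniformly in the tuning and the indices.

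We have $K=I+O^*$ and $\max_jq_j\le C\log k$. Since $\epsilon\ge-1/(k-1)$, formula (5) applies, and

$$\omega_j:=\frac1{1+\epsilon\tilde\mu_j^\top K^{-1}\tilde\mu_j}=\frac{1+O^*}{1+\epsilon_+q_j}.$$

Put $\zeta=K^{-1}\nu$ and $\chi=e_0+\epsilon\zeta$. The Sherman–Morrison formula turns (5) into

$$(h/b)\beta_j=\omega_j(\tilde\mu_j^\top\chi)K^{-1}\tilde\mu_j-\zeta.\tag{8}$$

Average over $j$, use $\sum_j\beta_j=0$, and multiply by $\epsilon K$. This gives

$$(K-N)\chi=Ke_0,\qquad N=\frac\epsilon k\sum_j\omega_j\tilde\mu_j\tilde\mu_j^\top.$$

If $\epsilon\le0$, then $N=O^*$. If $\epsilon>0$, then

$$N=\frac1k\sum_j\frac{\tilde\mu_j\tilde\mu_j^\top}{1/\epsilon+q_j}+O^*.$$

The main term lies between $0$ and $I/4$, and its off-diagonal block is $V(1/\epsilon)=O^*$. In both cases, $K-N$ is within $O^*$ of a block diagonal matrix with spectrum in $[3/4,1]$ and first entry $1/\chi_0$. Hence $\chi=\chi_0e_0+O^*$. Substituting in (8) proves the lemma, with $g_0(x)=-(b/h)\zeta^\top\tilde x$. □

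**Lemma 3:** Let $\mathcal S=\{z:\big|\|z\|-\sqrt d\big|\le d^{1/4}\}$, and let $\varrho=\varrho_d$ satisfy $d^{-C}\le\varrho\le C$. Uniformly in $z\in\mathcal S$,

$$\Pr(\|\mu_1-z\|\le\varrho)=(\varrho/\sqrt d)^de^{o(d)}.\tag{9}$$

If $\liminf\varrho k^{1/d}/\sqrt d>1$, then whp every point of $\mathcal S$ is within distance $\varrho$ of some $\mu_j$.

*Proof of Lemma 3:* On the ball in (9), the Gaussian density is $(2\pi e)^{-d/2}e^{o(d)}$. The volume of the ball is $(2\pi e\varrho^2/d)^{d/2}e^{o(d)}$. This proves (9).

Choose $\delta>0$ such that $(1-\delta)\varrho k^{1/d}/\sqrt d\ge1+\delta$ for large $d$. The set $\mathcal S$ contains a $\delta\varrho$-net of size $e^{O(d\log d)}$. By (9), a ball of radius $(1-\delta)\varrho$ about a net point contains no centre with probability at most $\exp\{-(1+\delta)^de^{-o(d)}\}$. A union bound completes the proof. □

Put $\xi_i=(q_i-d)/(2\sqrt d)$. By the central limit theorem and the Dvoretzky–Kiefer–Wolfowitz inequality,

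$$\sup_{\text{intervals }U}\Big|\frac{\#\{i:\xi_i\in U\}}k-\frac1{\sqrt\pi}\int_Ue^{-t^2}dt\Big|=o_P(1).\tag{10}$$

In particular, every interval of length $2t$ contains at most a fraction $\operatorname{erf}(t)+o_P(1)$ of the $\xi_i$. Call $i$ *typical* if $|\xi_i|\le d^{1/8}$. The typical indices form a fraction $1-o_P(1)$. For large $d$, points at bounded distance from a typical centre lie in $\mathcal S$.

*Proof of Theorem 2:* Let $\theta_i=2\epsilon_+q_i/(1+\epsilon_+q_i)$ and $z=\mu_j-\mu_i$. Note that $(1+\epsilon_+q_j)/(1+\epsilon_+q_i)\le q_j\le C\log k$. Lemma 2 therefore gives, uniformly in $\tau,i,j$,

$$\frac{1+\epsilon_+q_j}A\{g_j^\tau(\mu_i)-g_i^\tau(\mu_i)\}=(1-\theta_i)\mu_i^\top z-\frac{\theta_i}2\|z\|^2+o(1).\tag{11}$$

Set $B_i=|1-\theta_i|\,\|\mu_i\|$ and $\xi^*=(1/\epsilon_+-d)/(2\sqrt d)$. For typical $i$,

$$\frac{B_i}{\theta_i}=|\xi_i-\xi^*|\,\frac{\sqrt d\,\|\mu_i\|}{q_i}=|\xi_i-\xi^*|\,(1+o(1)),\tag{12}$$

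where both sides are infinite if $\epsilon_+=0$.

(i) Upper bound. Suppose $a<\infty$, and fix $a<a_1<a_2<a_3$. Let $i$ be typical with $|\xi_i-\xi^*|>a_3$. By (12), $B_i\ge a_2\theta_i$ for large $d$. Also $B_i\ge a_2/2$, since either $\theta_i\ge1/2$ or $B_i\ge\|\mu_i\|/2$.

Let $e$ be the unit vector along $(1-\theta_i)\mu_i$. Lemma 3 with $\varrho=a_1$ supplies $j$ with $\|z-a_2e\|\le a_1$. For this $j$, the main term of (11) is at least

$$B_i\,e^\top z-\frac{B_i}{2a_2}\|z\|^2=\frac{B_i}{2a_2}\big(a_2^2-\|z-a_2e\|^2\big)\ge\frac{a_2^2-a_1^2}4.$$

So category $i$ is misclassified. The events used do not depend on $\tau$, and (10) gives $\sup_\tau\operatorname{Acc}(g^\tau)\le\operatorname{erf}(a_3)+o_P(1)$. Let $a_3\downarrow a$.

(ii) Attainment. The stated tuning has $\epsilon=1/d$ and $\xi^*=0$. Suppose $a>0$, and fix $0<a_1<a_2<a$. If $|\xi_i|\le a_1$, then $\theta_i=1+O(d^{-1/2})$, and the main term of (11) equals

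$$\frac{\theta_i}2\Big(\frac{B_i^2}{\theta_i^2}-\Big\|\mu_j-\frac{\mu_i}{\theta_i}\Big\|^2\Big).$$

By (12), an error or a tie requires another centre within distance $a_2$ of $\mu_i/\theta_i$. Given $\mu_i$, this has probability at most $k(a_2/\sqrt d)^de^{o(d)}\to0$ by (9). Markov's inequality and (10) give accuracy at least $\operatorname{erf}(a_1)-o_P(1)$. Let $a_1\uparrow a$. □

*Proof of Theorem 3:* Define

$$y_j=\frac{q_j}d=1+\frac{2\xi_j}{\sqrt d},\qquad D_{ij}=\Big\|\frac{\tilde\mu_i}{\sqrt{q_i}}-\frac{\tilde\mu_j}{\sqrt{q_j}}\Big\|.$$

Apply Lemma 2 to each fit. After a shift and a positive scaling that do not depend on $j$, the summed score of category $j$ at $\mu_i$ is

$$\psi(y_j)\Big(1-\frac{D_{ij}^2}2+e'_{ij}\Big),\qquad\psi(y)=\sum_{l=1}^r\frac{A_l\sqrt y}{1+\kappa_ly}.\tag{13}$$

Here $|e'_{ij}|\le k^{-1/4}$, $A_l>0$ and $\kappa_l=d(\epsilon_l)_+$. Note that $k^{-1/4}$ decays faster than every power of $d$.

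(i) Impossibility. We first show that $\psi$ cannot be very flat. Up to a positive factor, $\psi(y)=\sqrt y\,P(y)/Q(y)$, where $P$ and $Q$ are polynomials with nonnegative coefficients, $\deg P\le r-1$, $\deg Q\le r$ and $P(1)=Q(1)=1$. Then

$$(\log\psi)'=\frac F{2yPQ},\qquad F=PQ+2y(P'Q-PQ'),\qquad\deg F\le2r-1.$$

For every such pair $(P,Q)$ we have $F\not\equiv0$, because $\sqrt y$ is not a rational function. These pairs form a compact set. Hence the sum of the absolute coefficients of $F$ is at least some $c_r>0$. Writing $F(y)=F_0\prod_l(y-z_l)$ over $\mathbb C$, we obtain $|F_0|\prod_l(1+|z_l|)\ge c_r$.

Fix $\delta\in(0,1)$. If $y\in[1/2,2]$ is at distance at least $\delta/\sqrt d$ from every root, then

$$\frac{|y-z_l|}{1+|z_l|}\ge\frac{|y-z_l|}{3+|y-z_l|}\ge\frac\delta{4\sqrt d}.$$

Since $PQ\le2^{2r-1}$ on $[1/2,2]$, every such $y$ satisfies

$$|(\log\psi)'(y)|\ge c_0\,d^{1/2-r},\tag{14}$$

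where $c_0>0$ depends only on $r$ and $\delta$.

Call $i$ *exposed* if it is typical and $|y_i-\operatorname{Re}z_l|\ge2\delta/\sqrt d$ for all $l$. By (10), the other indices form a fraction at most $(2r-1)\operatorname{erf}(\delta)+o_P(1)$, uniformly in the tunings. We show that every exposed category is misclassified.

For exposed $i$, the derivative $(\log\psi)'$ satisfies (14) and has a constant sign $\varsigma$ on $|y-y_i|\le\delta/\sqrt d$. Fix $0<c_1<\min(\delta/4,c_0/50)$, and set

$$\Delta=c_1\min(1,d^{2-r}),\qquad\varrho=\tfrac12c_1d^{1/2-E_r},\qquad t=1+\varsigma\Delta/\|\mu_i\|.$$

Both for $r=1$ and for $r\ge2$, we have

$$\varrho\le\Delta/2,\qquad d^{-r}\Delta=c_1d^{-2E_r},\qquad\Delta/d\le c_1d^{-E_r}.$$

Since $\varrho k^{1/d}/\sqrt d\to\infty$, Lemma 3 supplies $j$ with $\|\mu_j-t\mu_i\|\le\varrho$. Then $\varsigma(\|\mu_j\|-\|\mu_i\|)\in[\Delta/2,3\Delta/2]$. For large $d$, this implies $\varsigma(y_j-y_i)\in[\Delta/(2\sqrt d),\,4\Delta/\sqrt d]$. By (14),

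$$\log\psi(y_j)-\log\psi(y_i)\ge\tfrac12c_0c_1d^{-2E_r}.$$

On the other hand,

$$D_{ij}\le\frac{2\|\tilde\mu_j-t\tilde\mu_i\|}{\|\tilde\mu_j\|}\le3\Big(\frac\varrho{\sqrt d}+\frac\Delta d\Big)\le5c_1d^{-E_r}.$$

The scores of $j$ and $i$ in (13) are thus positive, and the logarithm of their ratio is at least

$$\big(\tfrac12c_0c_1-25c_1^2\big)d^{-2E_r}-O(k^{-1/4})>0.$$

So $i$ is misclassified. Letting $\delta\downarrow0$ proves the first claim.

(ii) Attainment. Let $\varphi_l=(2l-1)\pi/(4r)$. The stated penalties give $\kappa_l=\tan^2\varphi_l$. As $b=\alpha$ when $\gamma=1$, the explicit formula in Lemma 2 lets us choose $\alpha_l$ so that $A_l=1/(r\cos^2\varphi_l)$. With $z=(1-\sqrt y)/(1+\sqrt y)$, we obtain

$$\psi(y)=\frac1r\sum_{l=1}^r\frac{1-z^2}{1+2z\cos2\varphi_l+z^2}=\frac{1-z^{2r}}{1+z^{2r}}.$$

This is the identity of [19]. To verify it, expand each summand as $1+2\sum_{n\ge1}(-z)^n\cos2n\varphi_l$. The average of the cosines is $(-1)^{n/(2r)}$ if $2r$ divides $n$, and zero otherwise.

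It follows that $0<\psi\le1$, that $z^{2r}\le1-\psi\le2z^{2r}$, and that $|\psi'(y)|\le C|y-1|^{2r-1}$ near $y=1$.

Fix $H>0$, on which constants may now depend, and let $|\xi_i|\le H$. If a category $j\ne i$ ties with or beats $i$, then (13) gives

$$\psi(y_j)(1-D_{ij}^2/2)\ge\psi(y_i)-2k^{-1/4}\ge1-Cd^{-r}.\tag{15}$$

Both factors on the left must be at least $1-Cd^{-r}$. Thus $D_{ij}\le Cd^{-r/2}$ and $|y_j-1|\le C/\sqrt d$.

The intercept coordinate gives $D_{ij}\ge|q_i^{-1/2}-q_j^{-1/2}|\ge c|y_i-y_j|/\sqrt d$. Using (15) again, together with the bound on $\psi'$,

$$D_{ij}^2\le Cd^{1/2-r}|y_i-y_j|+Ck^{-1/4}\le Cd^{1-r}D_{ij}+Ck^{-1/4}.$$

Hence $D_{ij}\le Cd^{1-r}$ as well, and so $D_{ij}\le Cd^{-E_r}$.

Consequently, $\mu_j$ is within distance $Cd^{1/2-E_r}$ of the line $\mathbb R\mu_i$. Given $\mu_i$, the projection of $\mu_j$ orthogonal to this line is standard Gaussian in dimension $d-1$. By a volume bound, the probability that some $j\ne i$ is this close is at most $k(Cd^{-E_r})^{d-1}$, which tends to zero. Markov's inequality and (10) give accuracy at least $\operatorname{erf}(H)-o_P(1)$. Let $H\to\infty$. □
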